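# Minimax rates for multiple nonparametric regressions that are locally additive outside a small set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is locally additive at a point if it is a sum of univariate functions near that point. We ask how much is gained when this holds outside an arbitrary set of volume at most $v$. For Hölder smoothness $s$, fixed dimension $p\ge2$, Gaussian errors and a design density bounded away from zero and infinity, we determine the minimax integrated squared error up to constants, uniformly in $v$. If $s<2$, the rate does not improve, even for $v=0$. If $s=2$, the rate is $n^{-4/5}$ plus $(v/n)^{2/3}\log(e/v)$ for $p=2$, plus $v^{6/7}n^{-4/7}$ for $p=3$, and plus $v\{\log(e/v)/n\}^{4/(4+p)}$ for $p\ge4$. For general $s\ge2$ the regime changes at $(s-1)(p-2)=2$. When the design density and an upper bound on $s$ are known, one explicit estimator attains all these rates without knowing $s$, $v$ or the set. For $s\ge2$ we also find the exact order of the largest distance from such a function to the globally additive functions.

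*AMS subject classifications:* 62G08, 62C20.

*Keywords:* Multiple nonparametric regression; Local additivity; Minimax rate; Loomis–Whitney inequality; Tensor product thresholding.

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the model

$$Y=r(X)+\varepsilon,\tag{1.1}$$

where $X$ takes values in $[0,1]^p$, $p\ge2$. If $r$ has bounded second derivatives, the optimal rate for the mean integrated squared error is $n^{-4/(4+p)}$ [16]. It improves to $n^{-4/5}$ [17] under the global additive model

$$r(x)=r_1(x_1)+\dots+r_p(x_p).\tag{1.2}$$

Several methods are designed for the ground between these two models. Studer, Seifert and Gasser [18] shrink the local linear estimator towards a global additive fit. Park and Seifert [14] fit an additive model in a moving window. Lin, Song and Liu [9] pointed out that a function may be additive, exactly or nearly, on only part of its domain. Their local linear–additive estimator is meant to fit an additive model on that part and the full model on the rest. Its theory covers the globally additive and the unrestricted cases, but gives no rate in terms of the size of the nonadditive part. The regionally additive models of [8] have a related motivation.

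This suggests a question: *if $r$ is locally additive on all but a fraction $v$ of its domain, how well can it be estimated?* Define the **interaction set** $S(r)$ as the set of points that have no neighbourhood in $[0,1]^p$ on which $r$ has the form (1.2). The univariate functions may change from one neighbourhood to another. We assume only that the closed set $S(r)$ has volume $|S(r)|\le v$.

Fitting each region by its own model suggests the rate

$$n^{-4/5}+v\,n^{-4/(4+p)}.\tag{1.3}$$

To see what this misses, take a smoothed indicator of a square with sides parallel to the axes. Along each side it depends on one variable only, so its interaction set consists of four small corners. Yet it cannot be matched by one additive function outside a set of comparably small area. Small interaction sets have long-range effects.

For smoothness $s$, put $\beta=2s/(2s+p)$ and $\Lambda=\log(e/v)$. We show that, for Gaussian errors and a design density bounded above and below, the minimax rate is

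$$\Phi_n(v)=n^{-2s/(2s+1)}+\phi_n(v),\qquad
\phi_n(v)=\begin{cases}
n^{-\beta}, & 0<s<2,\\
(v/n)^{\beta}\Lambda, & s\ge2,\ p=2,\\
(v^{3/2}/n)^{\beta}, & 2\le s<3,\ p=3,\\
v(\Lambda/n)^{\beta}, & s\ge2,\ (s-1)(p-2)\ge2.
\end{cases}\tag{1.4}$$

Here $\phi_n(0)=0$ for $s\ge2$. The four cases cover all $s>0$ and $p\ge2$. The results have the following features:

(1) the upper and lower bounds agree for all $n$ and $v$, including the logarithms and the boundary cases $(s,p)=(2,4)$ and $(3,3)$;

(2) for a known design density, an explicit estimator attains (1.4) without knowledge of $v$, $S(r)$ or $s$ in a prescribed bounded range;

(3) for $s\ge2$, the two notions of additivity in [9] are linked by a sharp inequality: $r$ is within $Cv^{\min(s/2,\,1/2+s/p)}$ of a globally additive function in $L_2$.

The closest minimax result known to us is that of Fang, Guntuboyina and Sen [7] for bounded Hardy–Krause variation. In the plane this variation involves $\int|\partial_1\partial_2r|$, and their sharp rate $n^{-2/3}\log n$ has the same exponent as our case $p=s=2$. Their lower bound does not impose smoothness or a small interaction set. For $p\ge3$ their variation involves a mixed derivative of order $p$, which need not exist here.

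Tensor product thresholding is due to earlier work, see Neumann [13], and the passage from coefficient bounds to risk bounds follows the pattern of Donoho and Johnstone [6]. The new work lies in deriving sharp coefficient bounds from the volume of $S(r)$ alone, and in constructing functions that attain them.

Section 2 defines the estimator and states the risk bounds, and Section 3 describes the computation. Section 4 establishes the coefficient bounds and the inequality in (3). Section 5 presents the least favourable functions. The risk bounds are proved in the Appendix.

## 2. Estimation under local additivity

### 2.1. Brief reviews

Let $\mathcal H^s(L)$ consist of the functions whose derivatives of order $0,\dots,\lceil s\rceil-1$ are bounded by $L$, those of order $\lceil s\rceil-1$ being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Our class is

$$\mathcal F(s,v)=\{r\in\mathcal H^s(L):|S(r)|\le v\},\qquad0\le v\le1 .$$

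The norm and inner product of $L_2([0,1]^p)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

We use the piecewise polynomial bases of Alpert [1]. Fix an integer $m\ge s$. Let $V_j$ be the space of functions on $[0,1]$ that are polynomials of degree less than $m$ on each dyadic interval of length $2^{-j}$. Let $W_{-1}$ be the constants, $W_0=V_1\ominus W_{-1}$, and $W_j=V_{j+1}\ominus V_j$ for $j\ge1$.

For $j\ge0$, the space $W_j$ has an orthonormal basis with at most $2m$ members for each dyadic interval of length $2^{-j}$. Each member is supported on its interval, is bounded by $C2^{j/2}$ and has integral zero. For $j\ge1$ it is orthogonal to all polynomials of degree less than $m$.

A **level** is a vector $j\in\{-1,0,1,\dots\}^p$. Let $\Psi_j$ be the product basis of $W_{j_1}\otimes\dots\otimes W_{j_p}$, and put

$$h_i=2^{-\max(j_i,0)},\qquad d_j=(h_1\cdots h_p)^{-1}.$$

Each $\psi\in\Psi_j$ is supported on one of the $d_j$ closed dyadic boxes with sides $h_1,\dots,h_p$, and each box carries at most $(2m)^p$ of them. Write $\theta_\psi=\langle r,\psi\rangle$. The levels with at most one nonnegative entry span the globally additive functions. We call the others **interaction levels**.

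### 2.2. The estimator

Suppose that the density $f$ of $X$ is known. Discarding one observation if necessary, let $n$ be even. Put

$$Z_\psi=\frac2n\sum_{i\le n/2}\frac{Y_i\psi(X_i)}{f(X_i)},\qquad
\hat\theta_\psi(t)=Z_\psi\mathbf 1\{|Z_\psi|>t/\sqrt n\}.$$

The estimator is

$$\hat r=\sum_{j:\ \max_ij_i\le\log_2n}\ \sum_{\psi\in\Psi_j}\hat\theta_\psi(\hat t_j)\,\psi,\tag{2.1}$$

where the thresholds $\hat t_j$ are chosen by (3.1) below.

### 2.3. Asymptotic properties

We assume the following conditions:

(C1) the design density satisfies $0<f_-\le f\le f_+<\infty$ on $[0,1]^p$;

(C2) the error is $N(0,\sigma^2)$, $\sigma>0$, and is independent of $X$.

The constants $c,C$, and those in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $p,s,m,L,\sigma,f_-,f_+$. They never depend on $n$, $v$ or $r$.

**Theorem 1.** *Assume* (C1) *and* (C2)*, and let $p\ge2$, $s>0$, $n\ge2$ and $0\le v\le1$.*

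(1) *Every estimator $\tilde r$, even one that uses $f$, satisfies*
$$\sup_{r\in\mathcal F(s,v)}E\|\tilde r-r\|^2\gtrsim\Phi_n(v).$$

(2) *If $f$ is known and $m\ge s$, the estimator* (2.1) *satisfies*
$$\sup_{r\in\mathcal F(s,v)}E\|\hat r-r\|^2\lesssim\Phi_n(v).$$

(3) *The bound in* (2) *is also attained by an estimator that uses $s$, $L$ and $v$ but does not use $f$.*

**Theorem 2.** *Under the same conditions, let $s\ge2$.*

(1) *There is a closed set $S_0$ with $|S_0|\le v$, depending on $n$ and $v$, such that the minimax risk over $\{r\in\mathcal H^s(L):S(r)\subset S_0\}$ is $\gtrsim(v^{p/2}/n)^\beta$.*

(2) *If $v\ge n^{-p/(2s+2p)}$, every linear smoother $\tilde r(x)=\sum_iw_i(x;X_1,\dots,X_n)Y_i$ has maximal risk $\gtrsim v^{1-\beta}n^{-\beta}$ over $\mathcal F(s,v)$.*

(3) *For $s=2$, Theorem 1 remains true when $\mathcal F(2,v)$ is replaced by*
$$\Big\{r\in\mathcal H^2(L)\cap C^2:\ \sum_{i<k}\int|\partial_i\partial_kr|\le v\Big\}.$$

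The theorems lead to the following findings.

(a) Two derivatives, the smoothness assumed in [9], is exactly the point at which a small interaction set begins to improve the rate.

(b) For $s=2$, the guess (1.3) is right up to a logarithm when $p\ge4$. For $p=2,3$ it can be wrong by a power of $n$, even if a set of volume $v$ containing $S(r)$ is given to the statistician. For example, if $p=2$ and $v=n^{-2/15}$, then (1.3) is of order $n^{-4/5}$, while $\Phi_n(v)\asymp n^{-34/45}\log n$.

(c) For $s=2$, the additive rate $n^{-4/5}$ is retained if and only if $v=O(v_n)$, where

$$v_n=\begin{cases}n^{-1/5}(\log n)^{-3/2},&p=2,\\ n^{-4/15},&p=3,\\ n^{-4(p-1)/\{5(p+4)\}}(\log n)^{-4/(p+4)},&p\ge4.\end{cases}$$

(d) If $s\ge2$ and $v=n^{-a}$ with $0<a\le p/(2s+2p)$, linear smoothers miss the minimax rate by a power of $n$. This applies to the estimators of [9,14,18] with a linear additive fit and nonrandom tuning parameters. It does not apply to their data-driven versions.

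(e) Part (3) of Theorem 2 covers approximate local additivity. If the mixed derivatives are at most $\eta$ outside a set of volume $v$, then (2.1) has risk $\lesssim\Phi_n(\min\{1,v+\eta\})$ with $s=2$.

## 3. Algorithm aspects

### 3.1. Threshold selection

Let $Z'_\psi$ be defined like $Z_\psi$ from the second half of the sample, and let $\mathcal T=\{1,2,\dots,\lceil\log n\rceil,\infty\}$. We choose

$$\hat t_j\in\arg\min_{t\in\mathcal T}\sum_{\psi\in\Psi_j}\{\hat\theta_\psi(t)-Z'_\psi\}^2.\tag{3.1}$$

This is a levelwise form of cross-validated thresholding [12]. The value $t=\infty$ removes a level. If it is chosen at all interaction levels, the fit is globally additive.

### 3.2. Computation steps

*Step 1:* at each level, locate the box containing each $X_i$ and accumulate $Z_\psi$ and $Z'_\psi$. Empty boxes need not be stored.

*Step 2:* compute $\hat t_j$ from (3.1).

*Step 3:* form the sum (2.1).

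There are $O(\log^pn)$ levels with $O(n)$ stored coefficients each. The cost is therefore $O(n\log^{p+1}n)$ operations for fixed $p$ and $m$. The main limitations are that the procedure needs $f$ and that its constants grow quickly with $p$.

## 4. Theoretical framework

### 4.1. Shapes and slices

For a level $j$, write $d=d_j$ and

$$\bar h=d^{-1/p},\qquad\omega=\min_ih_i/\bar h\le1 .$$

The **shape** of the level is the vector $(h_1,\dots,h_p)/\max_ih_i$. It determines $\omega$. Within a shape, $\bar h$ runs through a geometric sequence of ratio $1/2$, taking each value at most $2^p$ times. At most $(k+1)^p$ shapes have $\min h_i/\max h_i=2^{-k}$, and these have $\omega^p\le2^{-k}$. Hence

$$\sum_{\text{shapes}}\omega^a<\infty\quad\text{for every }a>0.\tag{4.1}$$

Taylor expansion along the shortest side of a box gives, for every $s>0$,

$$\sum_{\psi\in\Psi_j}\theta_\psi^2\lesssim(\omega\bar h)^{2s}.\tag{4.2}$$

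For the rest of this section let $s\ge2$, $r\in\mathcal F(s,v)$ and $\mu(A)=|A\cap S(r)|$.

The supremum of a polynomial of bounded degree over a cube is at most a constant times its supremum over any subset of at least half the volume [3]. Apply this to a Taylor polynomial of $g\in\mathcal H^t(C)$, $t>0$. For a cube $T$ of side $\ell$ and $T_0\subset T$ with $|T_0|\ge|T|/2$, we obtain

$$\sup_T|g|\lesssim\sup_{T_0}|g|+\ell^t.\tag{4.3}$$

Fix $\psi=\psi_1\otimes\dots\otimes\psi_p$ at an interaction level. Order the coordinates so that $j_1\ge\dots\ge j_p$. Then $h_1\le\dots\le h_p$, and $\psi_1,\psi_2$ have integral zero. Write the box of $\psi$ as $Q=I_1\times Q'$ with $Q'=I_2\times\dots\times I_p$. For $z=(z_2,\dots,z_p)\in Q'$ put

$$G(z)=h_1^{-1/2}\int r(x_1,z)\psi_1(x_1)\,dx_1 .$$

Then $G\in\mathcal H^s(L)$ and $|G|\lesssim h_1^s$. For $k\ge2$, let $A_k(z)$ be the area of $S(r)$ in the slice $I_1\times I_k$ obtained by fixing the other coordinates at those of $z$. It does not depend on $z_k$.

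**Lemma 1.** *If $z,z'\in Q'$ differ only in coordinate $k$, then $|G(z)-G(z')|\lesssim A_k(z)^{s/2}$.*

**Proof.** The primitive of $h_1^{-1/2}\psi_1$ is bounded by one and vanishes at both ends of $I_1$. Integration by parts gives

$$|G(z)-G(z')|\le\iint_{I_1\times I_k}|\partial_1\partial_kr|.\tag{4.4}$$

The integrand is bounded and vanishes off $S(r)$. Write $A=A_k(z)$. The claim follows if $s=2$ or $A=0$. If $A\ge h_1^2/2$, it follows from $|G|\lesssim h_1^s$.

In the remaining case, every point of the slice lies in a square of side $(2A)^{1/2}$ contained in the slice. The function $\partial_1\partial_kr\in\mathcal H^{s-2}(L)$ vanishes on at least half of this square. By (4.3), $|\partial_1\partial_kr|\lesssim A^{(s-2)/2}$ on the whole slice, and (4.4) gives the claim. □

### 4.2. Coefficient bounds

For $p\ge3$ and $s>2$, one cannot simply average Lemma 1 over slices, because the mean of $A_k$ does not control the mean of $A_k^{s/2}$ well enough. We combine slices in different directions, as in the Gagliardo–Nirenberg proof of the Sobolev inequality. Define

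$$\alpha_0=\frac{s(p-2)}{2(p-1)},\qquad\alpha=\min(1,\alpha_0),\qquad
\gamma=\frac{s+(p-1)\alpha}p,\qquad\delta=\frac{2s+p}{2p\gamma}-1 .$$

Then $\gamma=\min\{s/2,(s+p-1)/p\}\ge1$, and $\delta$ has the sign of $2-(s-1)(p-2)$. If $\delta\ge0$, then $\gamma=s/2$. Also $\alpha>0$ exactly when $p\ge3$.

**Lemma 2.** *If $\psi$ belongs to an interaction level and has box $Q$, then*

$$|\theta_\psi|\lesssim\omega^\alpha\,\bar h^{s+p/2}\{\mu(Q)/|Q|\}^\gamma.\tag{4.5}$$

**Proof.** Let $\mathbb E$ denote the average over $z\in Q'$. For $y\in I_2$ write $z^y=(y,z_3,\dots,z_p)$ and $D(z)=G(z)-G(z^y)$. Since $\int\psi_2=0$,

$$|\theta_\psi|\lesssim|Q|^{1/2}\,\mathbb E|D|.\tag{4.6}$$

As $|Q|=\bar h^p$ and $|Q'|=\bar h^{p-1}/\omega$, it suffices to find $y$ such that

$$\mathbb E|D|\lesssim|Q'|^{-\alpha}\mu(Q)^\gamma.\tag{4.7}$$

For $p=2$ this is Lemma 1. Let $p\ge3$, and put

$$w_k=\frac{|Q'|}{h_k}A_k,\qquad M=M(Q)=\Big(\sum_{k=2}^p\mathbb Ew_k^\alpha\Big)^{1/\alpha}.$$

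By Fubini's theorem $\mathbb Ew_k=\mu(Q)$, so Jensen's inequality gives $M\lesssim\mu(Q)$. By averaging over $y$, we can choose it so that $\sum_{k\ge3}\mathbb E\,w_k(z^y)^\alpha\le M^\alpha$.

Let $U=|D|^{2\alpha/s}$. Lemma 1 gives $U\lesssim U_2:=A_2^\alpha$. If $z'$ differs from $z$ only in coordinate $k\ge3$, the same lemma gives

$$U(z)\lesssim A_2(z')^\alpha+A_k(z)^\alpha+A_k(z^y)^\alpha .$$

Let $U_k(z)$ be the average of the right side over $z'_k\in I_k$. For every $k\ge2$, we now have $U\lesssim U_k$, where $U_k$ does not depend on $z_k$. Since $h_2\le h_k$, also $\mathbb EU_k\lesssim(h_kM/|Q'|)^\alpha$.

For such functions, the functional form of the Loomis–Whitney inequality [10] states that

$$\mathbb E\prod_{k=2}^pU_k^{1/(p-2)}\le\prod_{k=2}^p(\mathbb EU_k)^{1/(p-2)}.$$

Put $q=(p-1)/(p-2)$, so that $q\alpha_0=s/2$. Since $\prod_{k\ge2}(h_k/|Q'|)=|Q'|^{2-p}$, we obtain

$$\mathbb E|D|^{\alpha/\alpha_0}=\mathbb EU^q\lesssim(M^q/|Q'|)^\alpha.\tag{4.8}$$

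If $\alpha_0\le1$, this proves (4.7).

Suppose that $\alpha_0>1$. Then (4.8) gives $\int_{Q'}|D|^{1/\alpha_0}\lesssim\mu(Q)^q$. We have $D\in\mathcal H^s(2L)$ and $\|D\|_\infty\lesssim h_1^s$, and we may assume $D\ne0$. For small $c$, a maximum point of $|D|$ lies in a cube $T\subset Q'$ of side $c\|D\|_\infty^{1/s}$. By (4.3), with $c$ small enough, $|D|>c\|D\|_\infty$ on at least half of $T$. Therefore

$$\|D\|_\infty^{1/\alpha_0+(p-1)/s}\lesssim\mu(Q)^q .$$

The exponent on the left equals $pq/s$, so $\|D\|_\infty\lesssim\mu(Q)^{s/p}$. It follows that

$$\int_{Q'}|D|\lesssim\mu(Q)^{q+(s/p)(1-1/\alpha_0)}=\mu(Q)^{(s+p-1)/p},$$

which is (4.7). □

The boxes of a level have total $\mu$-mass at most $v$, and $\mu(Q)\le|Q|$. Lemma 2 thus gives, at every interaction level,

$$\sum_{\psi\in\Psi_j}|\theta_\psi|^{1/\gamma}\lesssim v\,\omega^{\alpha/\gamma}d^{-\delta},\qquad
\sum_{\psi\in\Psi_j}\theta_\psi^2\lesssim v\,\omega^{2\alpha}\bar h^{2s}.\tag{4.9}$$

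When $\delta=0$, summing the first bound over scales would lose a logarithm. The next lemma avoids this loss. It is an analogue of the weak-type estimates for functions of bounded variation in [4,5], which also rest on counting cubes in dyadic trees.

**Lemma 3.** *Let $\delta=0$, that is, $(s,p)=(2,4)$ or $(3,3)$. For $t>0$, the number of $\psi$ at the interaction levels of a given shape with $|\theta_\psi|>t$ is $\lesssim v(\omega^\alpha/t)^{2/s}$.*

**Proof.** Here $\alpha=\alpha_0=p/\{2(p-1)\}<1$, and (4.6) and (4.8) give $|\theta_\psi|\lesssim\omega^\alpha M(Q)^{s/2}$. It is enough to show that $M(Q)>t$ for at most $Cv/t$ boxes of the given shape.

These boxes form a forest in which each box has $2^p$ children. Let $Q^+$ be a child of $Q$ of largest $\mu$-mass, and put $\nu(Q)=\mu(Q\setminus Q^+)$. The boxes of mass greater than $2^{-p}t$ form a finite subforest with at most $2^pv/t$ leaves. If $\nu(Q)>t$, then $Q$ has at least two children in this subforest. The number of such branching nodes is at most the number of leaves, so

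$$\#\{Q:\nu(Q)>t\}\le2^pv/t.\tag{4.10}$$

Put $Q^0=Q$ and $Q^{i+1}=(Q^i)^+$. These boxes shrink to a point. Hence $w_k=\sum_{i\ge0}w_{k,i}$, where $w_{k,i}$ is defined like $w_k$ from the set $S(r)\cap(Q^i\setminus Q^{i+1})$. We have $\mathbb Ew_{k,i}=\nu(Q^i)$, and $w_{k,i}$ vanishes outside a fraction $2^{-i(p-2)}\le2^{-i}$ of $Q'$. Subadditivity of $x\mapsto x^\alpha$ and Hölder's inequality give

$$M(Q)^\alpha\lesssim\sum_{i\ge0}2^{-i(1-\alpha)}\nu(Q^i)^\alpha ,$$

whichever ordering of the coordinates was used to define $M(Q)$.

Thus $M(Q)>t$ implies $\nu(Q^i)>ct\,2^{i(1-\alpha)/(2\alpha)}$ for some $i$. For fixed $i$, the map $Q\mapsto Q^i$ is injective. Apply (4.10) and sum over $i$. □

### 4.3. Local and global additivity

Let $\mathcal P$ be the orthogonal projection of $L_2([0,1]^p)$ onto the additive functions. The preceding bounds determine the worst-case error of the global additive approximation.

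**Theorem 3.** *For $s\ge2$, $p\ge2$ and $0\le v\le1$,*

$$\sup_{r\in\mathcal F(s,v)}\|r-\mathcal Pr\|\asymp v^{\min(s/2,\ 1/2+s/p)}.$$

**Proof.** The squared distance is the sum of $\theta_\psi^2$ over the interaction levels. It vanishes if $v=0$, so let $v>0$. By the first bound in (4.9), one level contributes at most $C\omega^{2\alpha}(vd^{-\delta})^{2\gamma}$.

If $\delta>0$, the sum over all levels is $\lesssim v^s$.

If $\delta<0$, use this bound for $d\le1/v$ and the second bound in (4.9) for $d>1/v$. Each shape then contributes $\lesssim\omega^{2\alpha}v^{1+2s/p}$, and (4.1) applies.

If $\delta=0$, Lemma 3 shows that the $k$th largest coefficient of a shape is $\lesssim\omega^\alpha(v/k)^{s/2}$ in absolute value. Summing the squares over $k$ and over shapes gives $Cv^s$.

The matching lower bounds are given by Example 1 below. □

## 5. Least favourable functions

We report no simulations. Instead, this section exhibits the functions responsible for each line of (1.4). Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. The amplitude $c_0>0$ below is a sufficiently small constant.

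### 5.1. Bumps and plateaus

**Example 1.** For $0<H\le1$ and $0<\ell\le H/4$, let

$$B_{\ell,H}(x)=c_0\ell^s\prod_{i=1}^p\tau(x_i),\qquad\tau(t)=\chi(t/\ell)\,\chi((H-t)/\ell).$$

This function is supported in the interior of $[0,H]^p$, and $\|B_{\ell,H}\|^2\asymp c_0^2\ell^{2s}H^p$. Its derivatives of order $k\le\lceil s\rceil$ are bounded by $Cc_0\ell^{s-k}$. Hence any signed sum of translates lying in nonoverlapping cubes belongs to $\mathcal H^s(L)$.

Near a point at which at most one coordinate lies in $[0,\ell]\cup[H-\ell,H]$, the function depends on at most one variable. So its interaction set has volume at most $\min(H^p,2p^2\ell^2H^{p-2})$. We use two choices of $\ell$.

- The **bump** has $\ell=H/4$.
- The **plateau** has $\ell=\sqrt vH/(2p)$. Its interaction set occupies at most a fraction $v$ of its cube.

If $H\le1/2$, then $\int_0^1(\tau-\int\tau)^2\ge\frac12\int\tau^2\gtrsim H$. Projecting onto the functions with mean zero in every coordinate gives

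$$\|B_{\ell,H}-\mathcal PB_{\ell,H}\|\gtrsim\ell^sH^{p/2}.$$

The plateau with $H=1/2$ gives the order $v^{s/2}$, and the bump with $H=v^{1/p}/2$ gives $v^{1/2+s/p}$. Both lie in $\mathcal F(s,v)$. This completes the proof of Theorem 3.

### 5.2. Permutation surfaces in the plane

**Example 2.** Let $p=2$, $s\ge2$, $K=2^k$ and $0<\ell\le g\le1/K$. Put $\chi_a(t)=\chi((t-ag)/\ell)$ for $a=0,\dots,K-1$. For a permutation $\pi$ of these indices define

$$r_\pi(x)=c_0\ell^s\sum_{a=0}^{K-1}\chi_a(x_1)\{\chi_{\pi(a)}(x_2)-\chi_a(x_2)\}.\tag{5.1}$$

Since $\pi$ is a permutation, $r_\pi$ is supported in the interior of $[0,Kg]^2$. It is bounded by $c_0K\ell^s\le c_0$.

The functions $\chi_a'$ have disjoint supports. So at any point at most two products contribute to a derivative of order $1\le i\le\lceil s\rceil$, and that derivative is bounded by $Cc_0\ell^{s-i}$. Thus sums of such surfaces on nonoverlapping squares belong to $\mathcal H^s(L)$.

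The product $\chi_a(x_1)\chi_b(x_2)$ is locally univariate outside one square of side $\ell$. Therefore $|S(r_\pi)|\le2K\ell^2$.

### 5.3. Fewer than two derivatives

**Example 3.** Let $s<2$, and choose $a$ with $\max(0,s-1)<a<1$. The symmetric Cantor set $\mathcal C\subset[0,1]$ with contraction ratio $2^{-1/a}$ has measure zero. Its Cantor function $F_0$ is $a$-Hölder and locally constant off $\mathcal C$. Put

$$F(t)=\int_t^\infty F_0(u)\{1-F_0(u)\}\,du,\qquad B(x)=F(9|x|^2).$$

Then $B$ is nonzero, is supported in the ball of radius $1/3$, and has an $a$-Hölder gradient. Off $\mathcal C$, the function $F$ is locally affine, and $|x|^2$ is additive. Hence $B$ is locally additive outside the null set $\{x:9|x|^2\in\mathcal C\}$.

It follows that signed sums of translates of $c_0H^sB(x/H)$, centred in nonoverlapping cubes of side $H\le1$, belong to $\mathcal F(s,0)$.

## Appendix. Proofs

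### Proof of Theorem 1

***Part 1: an oracle inequality.*** Define

$$\rho_j=\inf_{u\ge1}\Big\{\sum_{\psi\in\Psi_j}\min(\theta_\psi^2,u/n)+d_je^{-u}/n\Big\}.$$

We show that, for $r\in\mathcal H^s(L)$,

$$E\|\hat r-r\|^2\lesssim\sum_j\rho_j+n^{-2s/(2s+1)}.\tag{A.1}$$

For bounded $n$ the left side is bounded, so we may assume that $n$ is large.

Fix $\psi\in\Psi_j$ and a finite $t\ge1$, and write $\xi=Z_\psi-\theta_\psi$. Considering separately whether $Z_\psi$ is kept or removed gives

$$\{\hat\theta_\psi(t)-\theta_\psi\}^2\le4\min(\theta_\psi^2,t^2/n)+4\xi^2\mathbf 1\{\sqrt n|\xi|>t/2\}.$$

The variable $Y\psi(X)/f(X)$ has mean $\theta_\psi$. For $k\ge2$, its $k$th absolute moment is at most $k!\,C^kd_j^{(k-2)/2}$. Bernstein's inequality gives

$$P(\sqrt n|\xi|>x)\le2\exp\big(-c\min\{x^2,x\sqrt{n/d_j}\}\big).$$

If $t^2\le n/d_j$, integration of this tail shows that

$$E\sum_{\psi\in\Psi_j}\{\hat\theta_\psi(t)-\theta_\psi\}^2\lesssim\sum_{\psi\in\Psi_j}\min(\theta_\psi^2,t^2/n)+d_je^{-c_1t^2}/n.\tag{A.2}$$

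If $t^2>n/d_j$, then $\theta_\psi^2\lesssim1/d_j<t^2/n$. In that case the threshold $\infty$ has risk bounded by the right side of (A.2).

The levels used in (2.1) have $d_j\le n^p$. So restricting to $u\le p\log n$ increases $\rho_j$ by at most $1/n$. For such $u$, the threshold $t=\lceil(u/c_1)^{1/2}\rceil$ belongs to $\mathcal T$. Hence some nonrandom $t_j\in\mathcal T$ has risk $\lesssim\rho_j+1/n$ at level $j$.

Now regard the coefficients of the level as vectors, and condition on the first half of the sample. Let $\Gamma$ be the maximum of $|(Z'-\theta)\cdot w|$ over the unit vectors $w$ in the directions of the nonzero differences $\hat\theta(t)-\hat\theta(t')$, $t,t'\in\mathcal T$. By orthonormality and (C1), each of these variables has second moment $\lesssim1/n$. So $E\Gamma^2\lesssim(\log n)^2/n$.

Put $x=|\hat\theta(\hat t_j)-\theta|$ and $y=|\hat\theta(t_j)-\theta|$. The definition (3.1) gives $x^2\le y^2+2\Gamma(x+y)$, and hence $x\le y+2\Gamma$. Selection therefore adds at most $C(\log n)^{p+2}/n$ over all levels.

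By (4.2), the omitted levels contribute at most $Cn^{-2s}(\log n)^{p-1}$. This proves (A.1).

***Part 2: proof of assertion (2).*** Taking $u=1$ or $u\to\infty$ gives

$$\rho_j\lesssim\min\Big\{d_j/n,\ \sum_{\psi\in\Psi_j}\theta_\psi^2\Big\}.\tag{A.3}$$

By (4.2), the additive levels contribute $\lesssim\sum_{k\ge0}\min(2^k/n,4^{-sk})\lesssim n^{-2s/(2s+1)}$.

Fix a shape, and let $R$ be the sum of $\rho_j$ over its interaction levels. By (4.2) and (A.3),

$$R\lesssim\sum_{\bar h}\min\{\bar h^{-p}/n,(\omega\bar h)^{2s}\}\lesssim(\omega^p/n)^\beta.\tag{A.4}$$

With (4.1), this settles $s<2$. Let $s\ge2$. If $v=0$, then $R=0$, so assume $v>0$. The first bound in (4.9) gives

$$\sum_{\psi\in\Psi_j}\min(\theta_\psi^2,u/n)\lesssim v\,\omega^{\alpha/\gamma}d^{-\delta}(u/n)^{1-1/(2\gamma)}.\tag{A.5}$$

(i) Suppose that $\delta>0$. Then $\gamma=s/2$. Define $N$ by $N^{1+\delta}=v\omega^{\alpha/\gamma}n^{1/s}$. For $d\le N$ use $\rho_j\lesssim d/n$. For $d>N$ take $u=1+2\log(d/N)$ in (A.5), which gives

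$$n\rho_j\lesssim N(N/d)^\delta\{1+\log(d/N)\}+N^2/d .$$

Summing over the geometric sequence of values of $d$, we obtain

$$R\lesssim N/n=(v\omega^{\alpha/\gamma})^{p\beta/2}n^{-\beta}.$$

For $p=3$ we have $\alpha>0$, and (4.1) gives the total $C(v^{3/2}/n)^\beta$.

For $p=2$, at most two shapes have $\omega^2=2^{-k}$. Using (A.4) as well, the total is at most

$$Cn^{-\beta}\sum_{k\ge0}\min(v,2^{-k})^\beta\lesssim(v/n)^\beta\Lambda .$$

(ii) Suppose that $\delta\le0$. Then $p\ge3$. Put $h_*=(\Lambda/n)^{1/(2s+p)}$, so that $\phi_n(v)=vh_*^{2s}$. By (A.3) and (4.9), the levels with $\bar h<h_*$ contribute $\lesssim\omega^{2\alpha}vh_*^{2s}$ to $R$.

At the other levels take $u=\Lambda+\log(1/\omega)$. The terms $de^{-u}/n$ sum to at most $C\omega vh_*^{-p}/n\le C\omega vh_*^{2s}$. We claim that

$$\sum_{\bar h\ge h_*}\ \sum_{\psi\in\Psi_j}\min(\theta_\psi^2,u/n)\lesssim v\,\omega^{\alpha/\gamma}h_*^{p\delta}(u/n)^{1-1/(2\gamma)}.\tag{A.6}$$

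For $\delta<0$, this is the geometric sum of (A.5). For $\delta=0$, it follows from Lemma 3 and the identity

$$\sum\min(\theta_\psi^2,u/n)=\int_0^{\sqrt{u/n}}2t\,\#\{\psi:|\theta_\psi|>t\}\,dt .$$

Since $p\delta+(2s+p)\{1-1/(2\gamma)\}=2s$, the right side of (A.6) is at most $\omega^{\alpha/\gamma}\{1+\log(1/\omega)\}vh_*^{2s}$. Summing over shapes by (4.1) proves assertion (2).

***Part 3: proof of assertion (1).*** The Kullback–Leibler divergence between the laws of the sample under $r$ and $r'$ is at most $Cn\|r-r'\|^2$. We use the following form of Assouad's argument.

Let $\zeta=(\zeta_e)$ be a finite family of independent fair bits, and let $\zeta^e$ be $\zeta$ with bit $e$ changed. Suppose that $n\|r_\zeta-r_{\zeta^e}\|^2\lesssim1$ for all $\zeta$ and $e$, and let $(\eta_e)$ be orthonormal. Then every estimator satisfies

$$E\|\tilde r-r_\zeta\|^2\gtrsim\sum_eE\langle r_\zeta-r_{\zeta^e},\eta_e\rangle^2,\tag{A.7}$$

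where the expectations include $\zeta$. To see this, apply Bessel's inequality, pair $\zeta$ with $\zeta^e$, and use

$$E_P(T-a)^2+E_{P'}(T-a')^2\ge\tfrac12(a-a')^2\!\int\!\min(dP,dP')\ge\tfrac14(a-a')^2\exp\{-\mathrm{KL}(P,P')\}.$$

The last step is [19, Lemma 2.6]. In particular, independent signs on $N$ disjointly supported functions, each of squared norm $\asymp1/n$, force average risk $\gtrsim N/n$.

(i) Functions of $x_1$ alone belong to $\mathcal F(s,0)$. Smooth univariate bumps of width $n^{-1/(2s+1)}$ give the usual lower bound $cn^{-2s/(2s+1)}$. It remains to obtain $c\phi_n(v)$.

(ii) If $s<2$, use Example 3 with $H=n^{-1/(2s+p)}$ and $N=\lfloor1/H\rfloor^p$. This gives $N/n\asymp n^{-\beta}$.

(iii) Let $s\ge2$ and $nv^s\ge1$. Put $H=(nv^s)^{-1/(2s+p)}$, and place a signed plateau in each of $\lfloor1/H\rfloor^p$ cubes. Every plateau has squared norm $\asymp v^sH^{2s+p}=1/n$. The interaction set has volume at most $v$ and does not depend on the signs. The risk is at least a constant times

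$$H^{-p}/n=(v^{p/2}/n)^\beta.\tag{A.8}$$

If $nv^s<1$, the right side is less than $1/n$, and (i) gives the same bound. This settles the third line of (1.4).

For the second and fourth lines, we may assume that $n\ge n_0$, $v\le v_0$ and $\phi_n(v)\ge n^{-2s/(2s+1)}$, with $n_0$ large and $v_0$ small. Indeed, (i) handles bounded $n$ and smaller $\phi_n(v)$. For $v>v_0$, use $\mathcal F(s,v_0)\subset\mathcal F(s,v)$ and $\phi_n(v)\asymp\phi_n(v_0)$. Since $\phi_n(v)\lesssim v^{1/2}$, these assumptions imply

$$\Lambda\lesssim\log n,\qquad n\phi_n(v)/\Lambda\ge n^{1/(2s+2)}.\tag{A.9}$$

(iv) For the fourth line, put $H=(\Lambda/n)^{1/(2s+p)}$, $N=\lfloor1/H\rfloor^p$ and $k=\lfloor vN\rfloor$. By (A.9), $vH^{-p}=n\phi_n(v)/\Lambda$ is large, so $k\asymp vH^{-p}$. Placing bumps in any $k$ of the $N$ cubes gives a member of $\mathcal F(s,v)$.

As $N\ge4k$, there is a family of $k$-subsets whose pairwise symmetric differences exceed $k/2$ and whose log-cardinality is at least $ck\log(N/k)\gtrsim k\Lambda$ [11, Lemma 4.10]. The corresponding functions have squared distances $\asymp c_0^2k\Lambda/n$, and their divergences are at most $Cc_0^2k\Lambda$. For small $c_0$, Fano's inequality gives risk $\gtrsim k\Lambda/n\asymp\phi_n(v)$.

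(v) For the second line, put $\ell=(v/n)^{1/(2s+2)}$. Then $v/\ell^2=n\ell^{2s}=n\phi_n(v)/\Lambda$. Let $K=2^k$ be the largest power of two not exceeding $\min\{1/v,\ v/(2\ell^2)\}$, and define $g$ by

$$Kg^2=2\ell^2/v .$$

Then $\ell\le g\le1/K$. By (A.9), $k\ge3$ and $k\gtrsim\Lambda$.

Place a surface (5.1) in each of $\lfloor1/(Kg)\rfloor^2$ squares of side $Kg$. The total interaction area is at most $2K\ell^2/(Kg)^2=v$. We choose the permutations independently in different squares, using a butterfly network. The graphs of these permutations are binary nets; their parametrization by one bit per dyadic rectangle is known, see [2].

Write $a=(a_1,\dots,a_k)$ in binary, with the most significant digit first. Define $b=\pi_\zeta(a)$ successively by

$$b_t=a_{k+1-t}+\zeta_{(t;\,a_1,\dots,a_{k-t};\,b_1,\dots,b_{t-1})}\pmod2,\qquad t=1,\dots,k.$$

Step $t$ maps the state $(a_1,\dots,a_{k-t+1};b_1,\dots,b_{t-1})$ bijectively to $(a_1,\dots,a_{k-t};b_1,\dots,b_t)$. Hence $\pi_\zeta$ is a permutation. Each step has $K/2$ bits.

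The two prefixes in the index $e$ of a bit at step $t$ determine a rectangle $R_e$, dyadic relative to its square. It has width $2^tg$, height $2^{k-t+1}g$ and area $2Kg^2$. Let $\eta_e$ be the normalized product of the Haar functions of its two sides. Different bits give different rectangles, so the $\eta_e$ are orthonormal.

Exactly two inputs $a,a'$ use bit $e$. They lie in opposite halves of the horizontal side of $R_e$, and their outputs $b,b'$ lie in opposite halves of the vertical side. Changing $\zeta_e$ exchanges $b$ and $b'$ and changes no other output. Therefore

$$r_\zeta-r_{\zeta^e}=c_0\ell^s(\chi_a-\chi_{a'})(x_1)\,(\chi_b-\chi_{b'})(x_2).$$

This difference is supported in $R_e$. Its squared norm is at most $2c_0^2\ell^{2s}Kg^2=4c_0^2/n$, so (A.7) applies.

Given $\zeta_e$, the four indices $a,a',b,b'$ are independent and uniform on their halves. To verify this, trace the two paths backwards and forwards from step $t$. Each new digit is determined by a new fair bit. The backward paths use different bits because their digits $a_{k-t+1}$ differ. The forward paths use different bits because their digits $b_t$ differ.

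The integral of $\chi_a-\chi_{a'}$ against the $\pm1$-valued Haar function of the horizontal side equals $\pm\{C_e-g(a+a')\}$, where $C_e$ is nonrandom. Its second moment is at least

$$g^2\operatorname{Var}(a+a')=g^2(4^{t-1}-1)/6 .$$

For $t\ge2$, this is a constant fraction of the squared width. The same holds for the vertical side when $t\le k-1$. By independence,

$$E\langle r_\zeta-r_{\zeta^e},\eta_e\rangle^2\gtrsim\ell^{2s}|R_e|\asymp1/n\qquad(2\le t\le k-1).$$

There are $(k-2)K/2$ such bits in each square. By (A.7), the risk is

$$\gtrsim\frac k{Kg^2n}=\frac{k\ell^{2s}}2\gtrsim\Lambda(v/n)^\beta .$$

This proves assertion (1).

***Part 4: proof of assertion (3).*** We convert the risk bound into an entropy bound, in the spirit of [20]. Write $\mathcal F=\mathcal F(s,v)$ and $\Phi_N=\Phi_N(v)$. By assertion (2), with uniform design, $\sigma=1$ and sample size $N$, the maximal risk is at most $C_0\Phi_N$. Put $\epsilon_N^2=16C_0\Phi_N$, and enlarge $C_0$ so that $\epsilon_2\ge2L$.

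Consider an $\epsilon_N$-separated subset of $\mathcal F$ contained in a ball of radius $2\epsilon_N$. By Markov's inequality, the member nearest to $\hat r$ is the true one with probability at least $3/4$. Fano's inequality then bounds the log-cardinality of the subset by $C(1+N\epsilon_N^2)\lesssim N\Phi_N$. So the part of $\mathcal F$ in any such ball is covered by $\exp(CN\Phi_N)$ balls of radius $\epsilon_N$ centred in $\mathcal F$.

By (1.4), $\epsilon_{N/2}\le2\epsilon_N$, and doubling $N$ multiplies $N\Phi_N$ by at least $2^{1/(2s+1)}$. Iterate the covering over $N=4,8,\dots$, up to a power of two of order $n$. This yields a net $\mathcal G\subset\mathcal F$ of radius $C\Phi_n^{1/2}$ with $\log\#\mathcal G\lesssim n\Phi_n$.

Let $\tilde r$ be the least squares estimator over $\mathcal G$, which does not use $f$. For a finite uniformly bounded class, a bounded regression function and Gaussian errors,

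$$E\int(\tilde r-r)^2f\lesssim\min_{g\in\mathcal G}\int(g-r)^2f+\frac{1+\log\#\mathcal G}n;$$

see [15, Lemma 4]. Condition (C1) completes the proof. □

### Proof of Theorem 2

(1) In Part 3(iii), let $S_0$ be the common interaction set of the signed sums of plateaus, and apply (A.8). If $nv^s<1$, take $S_0$ empty and use Part 3(i).

(2) Let $1/H=\lceil(nv)^{1/(2s+p)}\rceil$ and $N=H^{-p}$. The assumption on $v$ gives $vN\ge1$, so $k=\lfloor vN\rfloor\asymp vN$. Let $B_1,\dots,B_N$ be the bumps in the $N$ cubes.

Put $r=\sum_i\xi_iB_i$, where the $\xi_i$ are independent signs on a uniformly chosen $k$-subset and are zero elsewhere. Then $r\in\mathcal F(s,v)$, $E\xi_i=0$ and $E\xi_i\xi_{i'}=(k/N)\mathbf 1\{i=i'\}$.

Given the design, the risk of a linear smoother is quadratic in $(\xi_i)$. Its average is therefore unchanged if the $\xi_i$ are replaced by independent symmetric variables with values $\pm(k/N)^{1/2}$. Under this second prior, each summand has squared norm $\asymp vH^{2s+p}\asymp1/n$. By (A.7), the average risk is $\gtrsim N/n\asymp v^{1-\beta}n^{-\beta}$.

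(3) Let $\mu$ have the bounded density $\sum_{i<k}|\partial_i\partial_kr|$, and let $A_k(z)$ be the integral of this density over the slice. For $s=2$, Lemma 1 follows at once from (4.4). The remaining upper bound arguments use only that lemma, Fubini's theorem, $\mu([0,1]^p)\le v$ and $\mu(Q)\lesssim|Q|$. They apply without change.

The functions used for the lower bounds when $s=2$ are infinitely differentiable. For small $c_0$ they satisfy $\sum_{i<k}|\partial_i\partial_kr|\le\mathbf 1_{S(r)}$, so they belong to the new class. □
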